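# A short convergence proof for a parallel algorithm for maximal monotone operators and pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Zhu, Yao and Hamdi on strong convergence to the minimum-norm common solution of a monotone inclusion and a fixed point problem in a Hilbert space. The printed theorem omits a hypothesis. Under its other assumptions, we show that its conclusion holds for all admissible operators and starting points exactly when $\sum_n\delta_n\xi_n=\infty$, where $\delta_n$ is the weight of the resolvent step and $\xi_n$ is the regularization parameter. This condition is weaker than the one used tacitly in the original proof. Our argument rests on one elementary monotonicity inequality. It needs no preliminary bound on the iterates, no asymptotic regularity and no condition on successive differences of the parameters.

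*Keywords:* Maximal monotone operator, strict pseudo-contraction, minimum-norm solution, strong convergence.

*MSC:* 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

### 1.1. Problem statement

Throughout, $\mathcal C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and we make the following standing assumptions.

- $A:\mathcal C\to\mathcal H$ is $\alpha$-inverse strongly monotone, with $\alpha>0$.
- $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone, with $\operatorname{dom}(B)\subset\mathcal C$.
- $S:\mathcal C\to\mathcal C$ is a $\kappa$-strict pseudo-contraction, with $0\le\kappa<1$ and fixed point set $F(S)$.
- The set $\mathcal D=F(S)\cap(A+B)^{-1}0$ is nonempty.

The problem is to approximate $P_{\mathcal D}(0)$, the element of least norm in $\mathcal D$, by evaluating $A$, $S$ and the resolvents $J^B_\mu=(I+\mu B)^{-1}$.

### 1.2. Existing results

For nonexpansive $S$, Takahashi, Takahashi and Toyoda [10] obtained strong convergence to a point of $\mathcal D$ by anchoring in the manner of Halpern [2]. Parallel schemes for that case were studied by Abdou et al. [1]. For strict pseudo-contractions, Zhu, Yao and Hamdi [14] proposed the following scheme.

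**Iteration 1.** Starting from $u_0\in\mathcal C$, put

$$u_{n+1}=\sigma_nu_n+\varsigma_nSu_n+\delta_nJ^B_{\mu_n}\big((1-\xi_n)u_n-\mu_nAu_n\big),\qquad n\ge0,\tag{1.1}$$

with $\mu_n\in(0,2\alpha)$ and $\xi_n,\sigma_n,\varsigma_n,\delta_n\in(0,1)$.

Their main result [14, Theorem 3.2] asserts that $u_n\to P_{\mathcal D}(0)$ under these conditions:

(i) $\sigma_n+\varsigma_n+\delta_n=1$;

(ii) $\xi_n\to0$ and $\sum_n\xi_n=\infty$;

(iii) $\sigma_n\in[c,d]\subset(\kappa,1)$ and $0<\liminf_n\varsigma_n\le\limsup_n\varsigma_n<1-\kappa$;

(iv) $a(1-\xi_n)\le\mu_n\le b(1-\xi_n)$ with $[a,b]\subset(0,2\alpha)$, and $\mu_{n+1}-\mu_n\to0$;

(v) the successive differences of $\frac{\varsigma_n}{1-\kappa-\sigma_n+\kappa\delta_n}$ and of $\frac{\delta_n}{1-\kappa-\sigma_n+\kappa\delta_n}$ tend to $0$.

Proofs of such results usually aim at a recursion $s_{n+1}\le(1-t_n)s_n+t_n\eta_n$ for $s_n=\|u_n-p\|^2$, where $p=P_{\mathcal D}(0)$, as in Xu [13]. We know of three ways of controlling $\eta_n$.

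1. Prove first that $u_{n+1}-u_n\to0$, and deduce that the residuals tend to zero. This is done in [14] with Suzuki's lemma [8], and it accounts for the difference conditions in (iv) and (v).
2. Distinguish cases according to the monotonicity of $s_n$, following Maingé [3]. See Saejung and Yotkaew [6] and Sipoș [7].
3. Move the residuals, divided by $t_n$, into $\eta_n$, so that they need to vanish only along a subsequence. We recall this device from Wang and Xu [11]. It is the shortest method we know and the closest to ours.

In their usual Hilbert space form, all three use an $\eta_n$ whose main term is linear, of the type $2\langle p,p-u_n\rangle$. They therefore start with a separate proof that the iterates are bounded, based on nonexpansiveness estimates. They finish with a demiclosedness principle and the variational inequality of the projection.

### 1.3. Minimization problem

The statement to be proved first needs a correction, since (i)–(v) alone do not force the limit to minimize the norm.

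**Example 1.1.** Take $\mathcal H=\mathcal C=\mathbb R$, $A=B=0$, $S=I$, $\alpha=1$, $\kappa=0$, and

$$\xi_n=\delta_n=\frac1{n+3},\qquad\sigma_n=\frac12,\qquad\varsigma_n=\frac12-\delta_n,\qquad\mu_n=1-\xi_n.$$

Conditions (i)–(v) hold, the quotients in (v) being $1-2\delta_n$ and $2\delta_n$. Here $\mathcal D=\mathbb R$, so $P_{\mathcal D}(0)=0$. But $u_{n+1}=(1-(n+3)^{-2})u_n$, and $u_0=1$ gives

$$u_n=\frac{2(n+3)}{3(n+2)}\to\frac23.$$

*Remark 1.2.* Just before its formula (3.12), the proof in [14] uses $\liminf_n\delta_n>0$, which does not follow from (i)–(v). A similar omission in another Halpern-type theorem was noticed in [12]. We assume only $\sum_n\delta_n\xi_n=\infty$, which in the presence of (ii) is weaker and allows $\delta_n\to0$. This condition is also necessary (Corollary 3.3). Thus we prove the theorem of [14] for every choice of parameters for which it is true.

We keep the third device above and make two simplifications.

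First, with $y_n$ denoting the resolvent term of (1.1), an exact expansion gives

$$\eta_n=\|p\|^2-\Big(\|y_n\|^2+\frac{r_n}{\xi_n}\Big),$$

where $r_n$ is a weighted sum of squared residuals. The bracket is a penalty function for minimizing $\|x\|^2$ over $\mathcal D$. If $\eta_n\ge\varepsilon>0$ along a subsequence, this inequality by itself makes the subsequence bounded and its residuals vanish, and it yields a solution of smaller norm than $p$. So the boundedness proof, the nonexpansiveness estimates and the variational inequality are all unnecessary. Differences of squared distances also replace inner products in the study of Halpern's iteration in CAT(0) spaces; cf. [5].

Second, a single inequality (Lemma 2.1) gives the estimate for the resolvent step and identifies weak limits, both for $S$ and for $A+B$. We do not need to compare resolvents with different step sizes, or to know that $A+B$ is maximal monotone.

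Apart from basic Hilbert space facts, the only result we quote is Minty's theorem, which is already needed to define (1.1).

## 2. Preliminaries

### 2.1. Notations

Strong and weak convergence are written $\to$ and $\rightharpoonup$.

- A mapping $G:\mathcal C\to\mathcal H$ is *$\zeta$-inverse strongly monotone*, where $\zeta>0$, if $\langle Gx-Gx',x-x'\rangle\ge\zeta\|Gx-Gx'\|^2$ for all $x,x'\in\mathcal C$.

- The mapping $S$ is a *$\kappa$-strict pseudo-contraction* if
$$\|Sx-Sx'\|^2\le\|x-x'\|^2+\kappa\|(I-S)x-(I-S)x'\|^2,\qquad x,x'\in\mathcal C.\tag{2.1}$$
On writing $S=I-(I-S)$ and expanding the left side, this says that $I-S$ is $\frac{1-\kappa}2$-inverse strongly monotone.

- An operator $W:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in Wy$ and $v'\in Wy'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. The zero operator is an example. By Minty's theorem [4], for maximal monotone $W$ and $\lambda>0$ the resolvent $J^W_\lambda=(I+\lambda W)^{-1}$ is single-valued and defined on all of $\mathcal H$.

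We use the identities

$$2\langle v-y,y-p\rangle=\|v-p\|^2-\|v-y\|^2-\|y-p\|^2\tag{2.2}$$

and, when $\sum_i\lambda_i=1$,

$$\Big\|\sum_i\lambda_iv_i\Big\|^2=\sum_i\lambda_i\|v_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|v_i-v_j\|^2.\tag{2.3}$$

### 2.2. Lemmas

In both lemmas, $G:\mathcal C\to\mathcal H$ is $\zeta$-inverse strongly monotone and $W$ is maximal monotone. The first is a symmetric form of the transportation formula of Monteiro and Svaiter [9, Lemma 2.8]. The second is a familiar closedness property, which we deduce from the first by Minty's device of testing against a resolvent.

**Lemma 2.1.** *If $x,x'\in\mathcal C$, $h\in Gx+Wy$ and $h'\in Gx'+Wy'$, then*

$$\langle h-h',y-y'\rangle\ge-\frac1{4\zeta}\|(x-y)-(x'-y')\|^2.$$

*Proof.* Put $g=Gx-Gx'$ and $e=(x-y)-(x'-y')$. Since $W$ is monotone and $y-y'=x-x'-e$,

$$\langle h-h',y-y'\rangle\ge\langle g,x-x'-e\rangle\ge\zeta\|g\|^2-\langle g,e\rangle\ge-\frac{\|e\|^2}{4\zeta}.\qquad\square$$

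**Lemma 2.2.** *Let $x_n\in\mathcal C$ and $h_n\in Gx_n+Wy_n$. If $h_n\to0$, $x_n-y_n\to0$ and $y_n\rightharpoonup w$, then $w\in\mathcal C$ and $0\in Gw+Ww$.*

*Proof.* Since $x_n\rightharpoonup w$, we have $w\in\mathcal C$. Put $z=J^W_\zeta(w-\zeta Gw)$, so that $(w-z)/\zeta\in Gw+Wz$. By Lemma 2.1,

$$\Big\langle h_n-\frac{w-z}\zeta,\,y_n-z\Big\rangle\ge-\frac1{4\zeta}\|(x_n-y_n)-(w-z)\|^2.$$

In the limit, $\|w-z\|^2\le\frac14\|w-z\|^2$. Hence $z=w$ and $0\in Gw+Ww$. $\square$

## 3. Algorithm and Convergence

The standing assumptions of Section 1.1 remain in force.

**Algorithm 3.1** ([14]). *Choose $u_0\in\mathcal C$, and for $n\ge0$ put*

$$y_n=J^B_{\mu_n}\big((1-\xi_n)u_n-\mu_nAu_n\big),\qquad u_{n+1}=\sigma_nu_n+\varsigma_nSu_n+\delta_ny_n,\tag{3.1}$$

*where $\mu_n\in(0,2\alpha)$, $\xi_n,\sigma_n,\varsigma_n,\delta_n\in(0,1)$ and $\sigma_n+\varsigma_n+\delta_n=1$.*

The iterates stay in $\mathcal C$ because $y_n\in\operatorname{dom}(B)\subset\mathcal C$.

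**Theorem 3.2.** *Assume that*

(C1) *$\xi_n\to0$ and $\sum_n\delta_n\xi_n=\infty$;*

(C2) *$\liminf_n\varsigma_n(\sigma_n-\kappa)>0$;*

(C3) *$0<\liminf_n\mu_n\le\limsup_n\mu_n<2\alpha$.*

*Then $\mathcal D$ has a unique element of least norm, $P_{\mathcal D}(0)$, and the iterates $u_n$ of (3.1) converge strongly to it.*

*Proof.* Lemma 2.2, applied to $(G,W)=(A,B)$ and $(I-S,0)$ with $x_n=y_n$ and $h_n=0$, shows that $\mathcal D$ is weakly sequentially closed. So $\mathcal D$ has an element $p$ of least norm. We prove that $u_n\to p$, which also shows that $p$ is unique.

**Step 1. The recursion.** By the definition of $y_n$,

$$h_n:=\frac{(1-\xi_n)(u_n-y_n)-\xi_ny_n}{\mu_n}\in Au_n+By_n.\tag{3.2}$$

Apply Lemma 2.1 to (3.2) and $0\in Ap+Bp$, and then use (2.2) with $v=u_n$ and with $v=0$:

$$\begin{aligned}-\frac{\mu_n}{2\alpha}\|u_n-y_n\|^2&\le2\mu_n\langle h_n,y_n-p\rangle\\&=(1-\xi_n)\big(\|u_n-p\|^2-\|u_n-y_n\|^2\big)+\xi_n\big(\|p\|^2-\|y_n\|^2\big)-\|y_n-p\|^2.\end{aligned}$$

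By (2.3), (2.1) and $Sp=p$,

$$\begin{aligned}\|u_{n+1}-p\|^2&\le\sigma_n\|u_n-p\|^2+\varsigma_n\|Su_n-p\|^2+\delta_n\|y_n-p\|^2-\sigma_n\varsigma_n\|u_n-Su_n\|^2\\&\le(1-\delta_n)\|u_n-p\|^2+\delta_n\|y_n-p\|^2-\varsigma_n(\sigma_n-\kappa)\|u_n-Su_n\|^2.\end{aligned}$$

Eliminating $\|y_n-p\|^2$ between these two inequalities gives

$$\|u_{n+1}-p\|^2\le(1-\delta_n\xi_n)\|u_n-p\|^2+\delta_n\xi_n\eta_n,\qquad\eta_n:=\|p\|^2-\|y_n\|^2-\frac{r_n}{\xi_n},\tag{3.3}$$

where

$$r_n=\Big(1-\xi_n-\frac{\mu_n}{2\alpha}\Big)\|u_n-y_n\|^2+\frac{\varsigma_n(\sigma_n-\kappa)}{\delta_n}\|u_n-Su_n\|^2.$$

By (C1)–(C3) and $\delta_n<1$, both coefficients in $r_n$ exceed a fixed $\theta>0$ for all large $n$.

**Step 2. Minimality of $p$.** Fix $\varepsilon>0$, and suppose that $\eta_n\ge\varepsilon$ for infinitely many $n$. Then, along a subsequence,

$$\|y_n\|^2+\frac\theta{\xi_n}\big(\|u_n-y_n\|^2+\|u_n-Su_n\|^2\big)\le\|p\|^2-\varepsilon.\tag{3.4}$$

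Along this subsequence $y_n$ is bounded, and $\xi_n\to0$ forces $u_n-y_n\to0$ and $u_n-Su_n\to0$. Hence also $h_n\to0$, by (3.2) and (C3).

Pass to a further subsequence with $y_n\rightharpoonup w$. Lemma 2.2, applied to $(A,B)$ and to $(I-S,0)$ with $x_n=u_n$, gives $w\in\mathcal D$. But (3.4) and the weak lower semicontinuity of the norm give $\|w\|^2\le\|p\|^2-\varepsilon$, contrary to the choice of $p$.

Thus there is $N$ such that $\eta_n<\varepsilon$ for all $n\ge N$. Subtracting $\varepsilon$ from both sides of (3.3) and iterating, we obtain

$$\|u_{n+1}-p\|^2-\varepsilon\le\big(\|u_N-p\|^2-\varepsilon\big)\prod_{k=N}^n(1-\delta_k\xi_k),\qquad n\ge N.$$

The product tends to $0$ by (C1). Since $\varepsilon$ is arbitrary, $u_n\to p$. $\square$

The first corollary is the main theorem of [14] in its sharp form. Its case $\kappa=0$ is the corresponding form of [14, Corollary 3.3], for nonexpansive $S$.

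**Corollary 3.3.** *Fix $\alpha>0$, $\kappa\in[0,1)$ and parameters for (1.1) that satisfy* (i)–(iv)*, with or without* (v)*. The following are equivalent.*

(a) *For all $\mathcal H,\mathcal C,A,B,S$ as in Section 1.1 and all $u_0\in\mathcal C$, the iterates converge strongly to $P_{\mathcal D}(0)$.*

(b) *$\sum_n\delta_n\xi_n=\infty$.*

*In particular,* (a) *holds if $\liminf_n\delta_n>0$.*

*Proof.* Assume (b). Then (ii) gives (C1), and (iii) gives

$$\liminf_n\varsigma_n(\sigma_n-\kappa)\ge(c-\kappa)\liminf_n\varsigma_n>0.$$

By (ii) and (iv), $a\le\liminf_n\mu_n\le\limsup_n\mu_n\le b$. So Theorem 3.2 yields (a).

If (b) fails, take $\mathcal H=\mathcal C=\mathbb R$, $A=B=0$, $S=I$ and $u_0=1$. These data are admissible for every $\alpha$ and $\kappa$. Then $u_n=\prod_{k<n}(1-\delta_k\xi_k)$ has a positive limit, whereas $P_{\mathcal D}(0)=0$.

Finally, $\liminf_n\delta_n>0$ and (ii) together imply (b). $\square$

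The second corollary contains [14, Corollary 3.4], which needs no correction.

**Corollary 3.4.** *Let $A$ and $B$ be as in Section 1.1, with $(A+B)^{-1}0\ne\emptyset$. Let $\mu_n\in(0,2\alpha)$ satisfy* (C3)*, and let $\xi_n,\sigma_n\in(0,1)$ satisfy $\xi_n\to0$, $\liminf_n\sigma_n>0$ and $\sum_n(1-\sigma_n)\xi_n=\infty$. Then, for every $u_0\in\mathcal C$, the iterates*

$$u_{n+1}=\sigma_nu_n+(1-\sigma_n)J^B_{\mu_n}\big((1-\xi_n)u_n-\mu_nAu_n\big)$$

*converge strongly to $P_{(A+B)^{-1}0}(0)$.*

*Proof.* Apply Theorem 3.2 with $S=I$, $\kappa=0$ and the weights $\sigma_n/2$, $\sigma_n/2$, $1-\sigma_n$. $\square$
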